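# GAUSSIAN LIMIT THEOREMS FOR THE CANONICAL MEAN ON HADAMARD SPACES

Claude

*Autonomous unpublished manuscript*

### Abstract

At singular points of a space of nonpositive curvature, the inductive mean and the empirical barycenter can have non-Gaussian limits at rate $\sqrt n$. We prove that this never happens for the canonical mean of Es-Sahib and Heinich. In every separable Hadamard space, and for every distribution of finite variance, distances between canonical sample means, and from them to their limit, agree up to $o(n^{-1/2})$ in $L^2$ with those of ordinary averages in a Hilbert space. The resulting Gaussian limit is degenerate exactly when the canonical barycenter is stationary under bounded reweighting. For the uniform distribution on three equidistant points of a tripod this occurs, and we find a limit law at rate $n^{3/4}$. In locally doubling spaces, including the space of phylogenetic trees, we also obtain a Gaussian limit, up to isometry and possibly degenerate, for the mean of $2^j$ observations computed by pairwise midpoints.

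*Keywords:* Central limit theorem; Hadamard space; canonical barycenter; metric tree; stickiness; ballot problem

2020 Mathematics Subject Classification: Primary 60F05; Secondary 53C23; 62R20

## 1. Introduction

Phylogenetic trees and covariance matrices are commonly modelled as points of a *Hadamard space*. This is a complete metric space $(N,d)$ in which any two points $x,y$ have a midpoint $x\#y$ satisfying

$$d^2(x\#y,z)\le \tfrac12 d^2(x,z)+\tfrac12 d^2(y,z)-\tfrac14 d^2(x,y),\qquad z\in N. \tag{1}$$

Examples are metric trees, the tree space of Billera, Holmes, and Vogtmann [5], and complete simply connected manifolds of nonpositive curvature; see [6] and [21]. A *flat* is a closed convex subset isometric to a convex subset of a Hilbert space. Throughout, $N$ is separable and $(X_i)$ is an independent and identically distributed (i.i.d.) sequence in $N$ with law $\mu$, support $S$, and $\sigma^2:=\mathrm E\,d^2(X_1,X_2)<\infty$.

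The usual center of $\mu$ is the barycenter, which minimizes $z\mapsto \mathrm E\,d^2(X_1,z)$. It can be estimated by the barycenter of the sample or by the inductive mean of Sturm [21]. On manifolds the former is asymptotically normal under regularity conditions [4]. Basrak [3] discovered that on a binary tree the inductive mean has three regimes: a normal limit, a half-normal limit, and fluctuations of order $1/n$. In the last regime the barycenter stays at a vertex under small perturbations of $\mu$, an effect now called stickiness. Non-Gaussian limits for the empirical barycenter were then found on open books [14], planar cones [15], and orthant spaces [2]. Mattingly, Miller, and Tran [18] treat smoothly stratified spaces under several hypotheses on $\mu$, and their limit is a nonlinear image of a Gaussian vector.

These results suggest that singular geometry forces non-Gaussian limits at rate $\sqrt n$. We show that it does not, by studying a different mean, which is mentioned only in passing in [3].

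Following Es-Sahib and Heinich [10], put $b(x_1)=x_1$ and $b(x_1,x_2)=x_1\#x_2$. For $x\in N^n$, let $x_{-i}$ be $x$ without its $i$th entry, and let $Lx=(b(x_{-1}),\dots,b(x_{-n}))$. For $n\ge3$ the entries of $L^tx$ have a common limit as $t\to\infty$, and this limit is the *canonical mean* $b(x)$. On positive definite matrices it is the Ando–Li–Mathias geometric mean [1], [17]. The map $b$ is symmetric, commutes with isometries, and is the arithmetic mean on a flat. Moreover, for $n\ge2$,

$$b(x)=b(Lx),\qquad \operatorname{diam}Lx\le \frac{\operatorname{diam}x}{n-1}, \tag{2}$$

$$d(b(x),b(y))\le \frac1n\sum_{i=1}^n d(x_i,y_i). \tag{3}$$

Proofs are given in [8, Section 2]. The sample means $Y_n=b(X_1,\dots,X_n)$ converge to a point $\beta=\beta(\mu)$, the *canonical barycenter*, which in general differs from the usual one. Laws of large numbers and ergodic theorems for this construction appear in [10] and [20]. We know of no earlier result on the limit distribution of $Y_n$.

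A general Hadamard space has no coordinates, so we express asymptotic normality through distances. Let $G$ be a centered, possibly degenerate, Gaussian vector in a separable Hilbert space. We call a sequence $(Y_n)$ *asymptotically Gaussian at $\beta$ with limit $G$* if, for every $q$,

$$\big(\sqrt n\,d(Y_n^i,Y_n^j)\big)_{0\le i,j\le q}\xrightarrow{D}\big(\|G^i-G^j\|\big)_{0\le i,j\le q}. \tag{4}$$

Here the superscripts $1,\dots,q$ denote independent copies, $Y_n^0=\beta$, and $G^0=0$. This is the pointed form of Gromov-weak convergence [11].

Our main result, Theorem 2, is that the canonical mean is asymptotically Gaussian under the standing assumptions alone. Neither smoothness, stratification, nor local compactness is needed. On locally finite trees and on manifolds we deduce convergence in distribution in the tangent cone. On locally finite Euclidean polyhedral complexes, every subsequential limit in the tangent cone is an isometric copy of one Gaussian law, but we do not prove that the copy is unique.

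Section 2 solves an example on the tripod through a ballot problem. Section 3 collects geometric lemmas, and Section 4 contains the main theorem and its consequences. The canonical mean is expensive to compute, so in Section 5 we treat the mean formed by pairwise midpoints. Like the inductive mean, it takes $n-1$ geodesic steps. For $n=2^j$ and locally doubling $N$, it too is asymptotically Gaussian at its own limit point. In both proofs a monotone quantity converges, so that a convexity inequality becomes asymptotically an equality, which forces flatness. This principle is familiar from the work of Gromov and Schoen [12] on harmonic maps into singular spaces.

The example has a phylogenetic interpretation. A rooted gene tree on three species has one of three topologies, which we may place at unit distance on the three rays of a tripod. The usual barycenter selects a topology only if its probability exceeds $\frac12$. The canonical barycenter selects the most probable topology whenever there is a unique one.

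## 2. An exact solution on tripods

The $k$-spider consists of $k$ rays $\{(j,t):t\ge0\}$ glued at the origin $\mathbf 0$, and the tripod is the $3$-spider. Write $a(j,t)=(j,at)$ for $a\ge0$. Let $f_j(x)$ equal $d(\mathbf 0,x)$ on the $j$th ray and $0$ elsewhere.

Regard the point $(j,1)$ as a vote for candidate $j$. For a vector $c$ of vote counts with total $n\ge1$, let $b(c)$ be the canonical mean of the votes. Let $\rho_j(c)$ be the proportion of their orderings in which $j$ is strictly ahead of all other candidates after every vote.

**Lemma 1.** *If $j$ is the unique leader in $c$, then $b(c)=(j,\rho_j(c))$. If the lead is tied, then $b(c)=\mathbf 0$.*

*Proof.* We use induction on $n$, the case $n=1$ being clear. By (2), $b(c)$ is the canonical mean of the points $b(c-e_i)$, taken with multiplicities $c_i$.

If $j$ is the unique leader, then it leads or ties for the lead in each $c-e_i$. All these points therefore lie on ray $j$, and their mean has coordinate $\sum_i (c_i/n)\rho_j(c-e_i)$. Conditioning on the last vote shows that this equals $\rho_j(c)$.

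If there are exactly two leaders, the points lie on the line formed by their rays. So does $b(c)$, which is also fixed by the isometry exchanging these rays. Hence $b(c)=\mathbf 0$. With three or more leaders, the lead is tied in every $c-e_i$, and again $b(c)=\mathbf 0$. ∎

Now let $\mathrm P(X_1=(j,1))=p_j$ on the tripod, with $p_1\ge p_2\ge p_3>0$ summing to $1$. Let $\tau_j$ be the first time $n\ge1$ at which $j$ is not strictly ahead. Lemma 1 says that

$$f_j(Y_n)=\mathrm P(\tau_j>n\mid \text{the counts at time } n). \tag{5}$$

Let $\omega_1=1,\omega_2,\omega_3$ be the cube roots of unity. Let $Z$ be a standard complex normal variable, with $\mathrm E|Z|^2=1$, and let $\omega_J$ be the root nearest to $Z$.

**Theorem 1.** (i) *If $p_1>p_2$, then $\beta=(1,\mathrm P(\tau_1=\infty))\ne\mathbf 0$. If $p_1=p_2$, then $\beta=\mathbf 0$.*

(ii) *If $p_1=p_2=p_3$, then, for a constant $c_0>0$,*
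$$n^{3/4}Y_n\xrightarrow{D}\big(J,\;c_0\,|\mathrm{Re}\,Z^{3/2}|\big).$$

*Proof.* (i) Taking expectations in (5) gives $f_j(\beta)=\mathrm P(\tau_j=\infty)$. This vanishes if $p_j\le p_i$ for some $i\neq j$, since the difference of the two counts is then a nondegenerate random walk without positive drift. Otherwise it is positive, by the law of large numbers applied after a long initial run of votes for $j$.

(ii) Represent a vote for $j$ by $\omega_j$, and let $R_n$ be the sum of the first $n$ votes. It determines the counts, and $\tau=\tau_1$ is the first time $n\ge1$ at which $R_n$ is outside the open wedge $\{|\arg z|<\pi/3\}$. Put $u(z)=\mathrm{Re}\,z^{3/2}$ in the wedge and $u=0$ elsewhere. Let $g_t$ be the density of $\sqrt t\,Z$.

The walk has bounded centered steps with scalar covariance matrix. Theorems 1 and 3 of Denisov and Wachtel [7], applied after the first step, give

$$\mathrm P(\tau>n)\sim\kappa n^{-3/4},\qquad \big(R_n/\sqrt n\mid\tau>n\big)\xrightarrow{D}M, \tag{6}$$

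where $\kappa>0$ and $M$ has density $ug_1/\mathrm E\,u(Z)$.

Fix $\theta\in(0,1)$, and put $l=\lfloor\theta n\rfloor$ and $F_n=\mathrm P(\tau>l\mid R_n)$. By (5) and (6),
$$F_n\ge f_1(Y_n),\qquad n^{3/4}\,\mathrm E(F_n-f_1(Y_n))\to\kappa(\theta^{-3/4}-1).$$
If $q_n$ denotes the mass function of $R_n$, then on $\{R_n=w\}$ we have
$$F_n=\mathrm P(\tau>l)\,\mathrm E[q_{n-l}(w-R_l)\mid\tau>l]\big/q_n(w).$$
The multinomial local limit theorem and (6) therefore yield $n^{3/4}F_n-\psi_\theta(R_n/\sqrt n)\xrightarrow{P}0$, where
$$\psi_\theta(z)=\kappa\theta^{-3/4}\,\mathrm E\,g_{1-\theta}(z-\sqrt\theta M)\big/g_1(z).$$
As $\theta\uparrow1$, the density $\mathrm E\,g_{1-\theta}(\cdot-\sqrt\theta M)$ converges in $L^1$ to that of $M$. Thus $\psi_\theta(Z)\to c_0u(Z)$ in $L^1$, with $c_0=\kappa/\mathrm E\,u(Z)$. Since $\psi_\theta$ and $u$ are continuous and $R_n/\sqrt n\xrightarrow{D}Z$, we conclude that
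$$n^{3/4}f_1(Y_n)-c_0u(R_n/\sqrt n)\xrightarrow{P}0.$$
The same holds on the other two rays after rotation. ∎

**Remark 1.** The orderings counted by $\rho_1$ are the lattice walks of Kreweras [16]. The known asymptotic number of these walks of length $n$, namely $2\sqrt2\,\Gamma(1/4)^{-1}3^nn^{-3/4}$ (see [19]), gives $c_0=\frac43$. The remaining cases are completed in Example 1.

## 3. Auxiliary results on Hadamard spaces

We write $x_A=(x_i)_{i\in A}$ and use $\operatorname{Av}$ for an arithmetic average. For distances to a point, the next lemma is Lemma 2.2 of [8].

**Lemma 2.** *Let $f:N\to\mathbb R$ be continuous and convex. For $x,y\in N^n$ and $1\le m\le n$,*

$$f(b(x))\le\operatorname*{Av}_{|A|=m}f(b(x_A)),\qquad d(b(x),b(y))\le\operatorname*{Av}_{|A|=m}d(b(x_A),b(y_A)). \tag{7}$$

*Proof.* For $m=1$, use induction on $n$: the average of $f$ over the entries of $L^tx$ is nonincreasing in $t$. By (2), it follows that $f(b(x))\le\operatorname{Av}_i f(b(x_{-i}))$, and iteration gives the first inequality. The second is the first, applied to the convex function $d$ on the Hadamard space $N\times N$, where means are taken coordinatewise. ∎

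**Lemma 3.** *Let the maps $F_n:N^n\to N$ satisfy (3).*

(i) *If the pairs $(\xi_i,\xi_i')$ are independent, and each has the same law as its reversal, then*

$$\mathrm E\,d^2(F_n(\xi),F_n(\xi'))\le n^{-2}\sum_{i=1}^n\mathrm E\,d^2(\xi_i,\xi_i'). \tag{8}$$

(ii) *Let $Z_n=F_n(X_1,\dots,X_n)$, with $n$ ranging over an infinite set. Suppose that $\mathrm E\,d^2(Z_n,z)$ is nonincreasing in $n$ for every $z$. Then $Z_n$ converges in $L^2$ to a constant $\zeta$. The variables $n\,d^2(Z_n,\zeta)$ are uniformly integrable and have mean at most $\sigma^2$.*

*Proof.* (i) By (1), the sum of the squared diagonals of a quadrilateral is at most the sum of its squared sides. Induction on $n$, as in Enflo [9], gives
$$\mathrm E\,d^2(f(\epsilon),f(-\epsilon))\le\sum_i\mathrm E\,d^2(f(\epsilon),f(\epsilon^{(i)}))$$
for every $f:\{\pm1\}^n\to N$. Here $\epsilon$ is uniform and $\epsilon^{(i)}$ has its $i$th sign changed. Condition on the pairs, and let $f(\epsilon)$ be the value of $F_n$ when $\epsilon_i$ chooses between $\xi_i$ and $\xi_i'$. Put $g=d(f(\epsilon),f(-\epsilon))$ and $v_n=n^{-2}\sum_i d^2(\xi_i,\xi_i')$. Then $\mathrm E_\epsilon g^2\le v_n$, which proves (8).

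(ii) Let primes denote an independent sample. For $l\ge n$, we have $\mathrm E\,d^2(Z_l,Z_n')\le \mathrm E\,d^2(Z_n,Z_n')\le\sigma^2/n$. Thus $(Z_n)$ and $(Z_n')$ converge in $L^2$ to the same limit, which is constant by independence. Since $d^2(\zeta,z)\le \mathrm E\,d^2(Z_n',z)$ for all $z$,
$$d^2(Z_n,\zeta)\le \mathrm E[d^2(Z_n,Z_n')\mid Z_n].$$
It remains to prove that $ng^2$ is uniformly integrable when $(\xi,\xi')=(X,X')$. Changing $\epsilon_i$ changes $g$ by at most $2d(X_i,X_i')/n$, so the bounded differences inequality gives $\mathrm E_\epsilon g^4\le Cv_n^2$. Hence
$$\mathrm E[ng^2;\,ng^2>t]\le \mathrm E\min\{nv_n,\,C(nv_n)^2/t\}.$$
This tends to $0$ as $t\to\infty$, uniformly in $n$, because $nv_n$ is an average of i.i.d. integrable variables. ∎

By Lemma 2, part (ii) applies to $Y_n$, with $\zeta=\beta$.

Let $\Lambda=\{a\in\mathbb Z^r:\sum_ja_j=0\}$. This group is generated by the vectors $e_i-e_j$. The next lemma does not use separability.

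**Lemma 4.** *Let $u$ map $\Lambda$ into a Hadamard space. Suppose that there are numbers $\delta_{ij}$ such that*
$$d\big(u(a),u(a+t(e_i-e_j))\big)=t\delta_{ij}\qquad\text{for all } a,i,j \text{ and } t=1,2.$$
*Then $u(\Lambda)$ lies in a flat, and there $u(a)=u(0)+\sum_ja_jv_j$ for some vectors with $\|v_i-v_j\|=\delta_{ij}$.*

*Proof.* Let $C$ be the closed convex hull of $u(\Lambda)$, and fix $e=e_i-e_j$ with $\delta_{ij}>0$. Local geodesics are geodesics, so the points $u(a+te)$, $t\in\mathbb Z$, are equally spaced on a geodesic line. The lines belonging to different $a$ are parallel, because the hypothesis bounds $d(u(a+te),u(a'+te))$ uniformly in $t$.

The union of the lines parallel to a given line is convex and splits as a product with $\mathbb R$ [6, II.2.14]. Translation by $\delta_{ij}$ along this factor sends each $u(a)$ to $u(a+e)$. It therefore induces a Clifford translation of $C$, that is, an isometry with constant displacement. If $\delta_{ij}=0$, we use the identity.

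By [6, II.6.15], $C$ splits as $C_0\times H_0$, where $H_0$ is a Hilbert space and Clifford translations act trivially on $C_0$ and by translations on $H_0$. The set $u(\Lambda)$ is an orbit of the translations just constructed, and the claim follows. ∎

For $y\in N^m$, define the gain in Jensen's inequality by
$$\Gamma_m(y)=\inf_{z\in N}\Big(\operatorname*{Av}_i d^2(y_i,z)-d^2(b(y),z)\Big)\ge0.$$
In a Hilbert space it equals $V(y)=\operatorname{Av}_i\|y_i-\bar y\|^2$. We need a lower bound for configurations that are only nearly flat. Recall that an ultralimit of pointed rescalings $(N,\lambda_nd)$ along a nonprincipal ultrafilter $\mathcal U$ is a Hadamard space [6, I.5.53 and II.3.10].

**Lemma 5.** *Suppose that, in such an ultralimit, the tuples $y^n\in N^m$ converge to a tuple $y$ contained in a flat. Then $\lim_{\mathcal U}\lambda_n^2\Gamma_m(y^n)\ge V(y)$.*

*Proof.* Midpoints commute with ultralimits. By induction on $m$, so do $L$ and $b$, since (2) and (3) give $d(b(x),(L^tx)_1)\le(m-1)^{-t}\operatorname{diam}x$.

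For $m=2$ the lemma follows from (1). For $m\ge3$, the definition and (2) give
$$\Gamma_m(x)\ge\operatorname*{Av}_i\Gamma_{m-1}(x_{-i})+\Gamma_m(Lx).$$
On a flat, $V$ satisfies this relation with equality. Iterating $t$ times and using induction on $m$, we obtain $\lim_{\mathcal U}\lambda_n^2\Gamma_m(y^n)\ge V(y)-V(L^ty)$. The last term vanishes as $t\to\infty$. ∎

## 4. The canonical mean

We begin at the scale $1/n$, by varying finitely many observations. For $p\in S^k$ and $n\ge k$, put
$$B_n(p)=b(p_1,\dots,p_k,X_{k+1},\dots,X_n).$$

**Proposition 1.** *There are a separable Hilbert space $H$ and a $1$-Lipschitz map $\varphi:S\to H$, with $\mathrm E\,\varphi(X_1)=0$ and with $\varphi(S)$ spanning a dense subspace, such that the following holds. Write $\Phi(p)=\sum_i\varphi(p_i)$. For all $k,m$ and all $p,q,p^1,\dots,p^m\in S^k$,*

$$n\,d(B_n(p),B_n(q))\xrightarrow{P}\|\Phi(p)-\Phi(q)\|, \tag{9}$$

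$$\liminf_{n\to\infty}n^2\,\mathrm E\,\Gamma_m\big(B_n(p^1),\dots,B_n(p^m)\big)\ge V\big(\Phi(p^1),\dots,\Phi(p^m)\big). \tag{10}$$

*Proof. Step 1: changing one observation.* Fix $x,y\in S$ and put $I_n=n\,d(B_n(x),B_n(y))\le d(x,y)$. Apply (7) to samples of size $n+1$, with $m=n$. The term omitting the first entry vanishes. Hence $I_{n+1}$ is at most the average of the $n$ versions of $I_n$ obtained by omitting one of $X_2,\dots,X_{n+1}$.

Thus $(I_n)$ is a bounded reversed submartingale for the exchangeable filtration of $(X_i)_{i\ge2}$. It converges almost surely, and by the Hewitt–Savage law its limit is a constant $\delta(x,y)$. The function $\delta$ is a pseudometric on $S$, and $\delta\le d$.

We will use the following *freezing principle*. Let $U_n(p)$ be random functions that are Lipschitz in $p\in S^k$ with a common constant. Suppose that $U_n(\xi)\xrightarrow{P}c$ for a constant $c$ and an independent sample $\xi$ from $\mu$. Then $U_n(p)\xrightarrow{P}c$ for every $p\in S^k$. Indeed, we may condition on the event, of positive probability, that $\xi$ is close to $p$. By (3), it follows that $n\,d(B_n(x,p),B_n(y,p))\xrightarrow{P}\delta(x,y)$ for every finite tuple $p$ in $S$.

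*Step 2: changing two observations.* Define
$$J_n(z,z')=n\,d\big(B_n(x,z)\#B_n(x,z'),\;B_n(y,z)\#B_n(y,z')\big),$$
and let $\xi,\xi'$ be two further independent observations. Apply (7), with $m=2$, to the tuples $L(x,X_2,\dots,X_{n+1})$ and $L(y,X_2,\dots,X_{n+1})$. Every term is at most $d(x,y)/n$. The terms with $1\notin A$ are distributed as $J_n(\xi,\xi')/n$. By (2),
$$\frac n{n+1}\,\mathrm E\,I_{n+1}\le \mathrm E\,J_n(\xi,\xi')+\frac{2d(x,y)}{n+1}.$$
On the other hand, (3) bounds $J_n(\xi,\xi')$ by an average of two copies of $I_n$, which tends to $\delta(x,y)$ in $L^1$. Therefore $J_n(\xi,\xi')\to\delta(x,y)$ in $L^1$.

Now freeze $\xi=x$, $\xi'=y$, and a further tuple $p$. Write $P_0=B_n(x,x,p)$, $P_1=B_n(x,y,p)$, and $P_2=B_n(y,y,p)$. Then
$$2n\,d(P_0\#P_1,P_1\#P_2)\le n\,d(P_0,P_2)\le n\,d(P_0,P_1)+n\,d(P_1,P_2),$$
and both outer expressions tend to $2\delta(x,y)$. We have shown that

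$$n\,d(B_n(x,p),B_n(y,p))\xrightarrow{P}\delta(x,y),\qquad n\,d(B_n(x,x,p),B_n(y,y,p))\xrightarrow{P}2\delta(x,y). \tag{11}$$

*Step 3: flatness.* Fix distinct $x_1,\dots,x_r\in S$ and $k$-tuples $p^1,\dots,p^m$ with entries among these points. Fix also $\ell\ge k$. Almost surely, every neighbourhood of each $x_j$ contains infinitely many observations. We can therefore select, measurably, $r\ell$ distinct indices greater than $k$, with $\ell$ for each $j$, at which the observation is within $\ell^{-2}$ of $x_j$. Replace each selected observation by the corresponding $x_j$.

In the sample $(p^1,X_{k+1},\dots,X_n)$ so modified, the first $k$ entries and the selected entries form a block made up of the points $x_j$. For $a\in\Lambda$ with $\max_j|a_j|\le\ell$, let $u_n(a)$ be the canonical mean of the sample after the multiplicity of each $x_j$ in the block is changed by $a_j$. It is defined once $n$ exceeds the selected indices. If $a^i$ is the difference between the multiplicity vectors of $p^i$ and $p^1$, then (3) gives $n\,d(u_n(a^i),B_n(p^i))\le r/\ell$.

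There are countably many possible selections, and (11) applies to each. Letting $\ell=\ell_n$ tend to infinity sufficiently slowly, we obtain
$$n\,d\big(u_n(a),u_n(a+t(e_i-e_j))\big)\xrightarrow{P}t\,\delta(x_i,x_j),\qquad n\,d(u_n(a^i),B_n(p^i))\xrightarrow{P}0,$$
for every $a\in\Lambda$, all indices, and $t=1,2$.

Every subsequence has a further subsequence along which all these limits hold almost surely. Fix such an outcome, and take any ultralimit of $(N,nd,u_n(0))$ along the latter subsequence. The limit map $u$ satisfies the hypothesis of Lemma 4. Hence the points $B_n(p^i)$ converge to the points $u(0)+\sum_ja_j^iv_j$ of a flat, where $\|v_i-v_j\|=\delta(x_i,x_j)$.

In particular, every finite subset of $(S,\delta)$ is Euclidean. For fixed $o\in S$, the kernel $\frac12(\delta^2(x,o)+\delta^2(y,o)-\delta^2(x,y))$ is thus positive semidefinite. This gives a map $\varphi$ into a Hilbert space with $\|\varphi(x)-\varphi(y)\|=\delta(x,y)$. Center $\varphi$, and let $H$ be the closed span of its values.

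For $a\in\Lambda$ we have $\|\sum_j a_jv_j\|=\|\sum_j a_j\varphi(x_j)\|$, since both sides are determined by the pairwise distances. The subsequence and the ultrafilter were arbitrary, so (9) follows. Lemma 5 and Fatou's lemma give (10) in the same way. ∎

From now on, put
$$s^2=\mathrm E\|\varphi(X_1)\|^2,\qquad G_n=\frac1{\sqrt n}\sum_{i=1}^n\varphi(X_i).$$
By the central limit theorem in Hilbert space, $G_n$ converges in distribution to a centered Gaussian vector $G$. Its support is $H$, because its covariance has trivial kernel. The variables $\|G_n\|^2$ are uniformly integrable, because their means equal $\mathrm E\|G\|^2$.

To pass to the scale $n^{-1/2}$, we prove matching lower and upper bounds.

**Lemma 6.** *There is a sequence $\varepsilon_n\to0$ such that*

$$n\,\mathrm E\,d^2(Y_n,z)\ge n\,d^2(\beta,z)+s^2-\varepsilon_n\qquad\text{for all } z\in N. \tag{12}$$

*Proof.* Fix $m$, and let $y=L(X_1,\dots,X_n)$. Each $y_i$ is distributed as $Y_{n-1}$, and $Y_n=b(y)$. By (7), the definition of $\Gamma_m$, and exchangeability,
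$$\mathrm E\,d^2(Y_{n-1},z)-\mathrm E\,d^2(Y_n,z)\ge \mathrm E\,\Gamma_m(y_1,\dots,y_m).$$
Given $X_1,\dots,X_m$, the points $y_1,\dots,y_m$ are jointly distributed as the $B_{n-1}(p^i)$, where $p^i=(X_1,\dots,X_m)_{-i}$. By (10) and Fatou's lemma,
$$\liminf_n n^2\,\mathrm E\,\Gamma_m(y_1,\dots,y_m)\ge \mathrm E\,V(\varphi(X_1),\dots,\varphi(X_m))=(1-1/m)s^2.$$
Since $m$ is arbitrary, the difference above is at least $(s^2-o(1))/n^2$, uniformly in $z$. Sum over all sample sizes greater than $n$. ∎

**Lemma 7.** *If $(Y_n',G_n')$ is computed from an independent sample, then*
$$\big(\sqrt n\,d(Y_n,Y_n')-\|G_n-G_n'\|\big)_+\xrightarrow{P}0.$$

*Proof.* Fix $\varepsilon>0$. Partition $S$ into Borel cells $C_1,\dots,C_r$, with probabilities $\pi_j>0$, so that $\mathrm E\,d^2(X_1,\tilde X_1)\le\varepsilon^2$. Here $\tilde X_1$ is a conditionally independent copy of $X_1$ given its cell. Such a partition exists because $\mu$ is tight and has finite variance.

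Put $\varphi_j=\mathrm E[\varphi(X_1)\mid X_1\in C_j]$. Write $|a|=\sum_j|a_j|$ and $[a]=\|\sum_ja_j\varphi_j\|$. Let $K_n$ be the vector of cell counts, and let $P_c$ be the law of $Y_n$ given $K_n=c$. Define
$$w_n(c,c')=n\,W_1(P_c,P_{c'}),\qquad Q_n(R)=\Big\{c\in\mathbb Z^r:\sum_jc_j=n,\ |c-n\pi|\le R\sqrt n\Big\},$$
where $W_1$ is the Wasserstein distance. Constants below may depend on the partition.

We first consider bounded changes in the counts. There is a constant $C$ such that, for each fixed $a\in\Lambda$ and $R>0$,

$$\operatorname*{Av}_{c\in Q_n(R)}\big(w_n(c,c+a)-[a]-C|a|^{1/2}\big)_+\to0. \tag{13}$$

To see this, write $a=a^+-a^-$ and $k=|a|/2$. Let $p$ and $q$ be $k$-tuples with respectively $a_j^-$ and $a_j^+$ entries drawn from $\mu(\cdot\mid C_j)$, all independently of each other and of the sample. By (9) and dominated convergence,
$$\Delta_n=\big|\,n\,d(B_n(p),B_n(q))-\|\Phi(p)-\Phi(q)\|\,\big|\to0\quad\text{in }L^1.$$
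A variance calculation gives $\mathrm E\|\Phi(p)-\Phi(q)\|\le[a]+C|a|^{1/2}$.

Let $E_c$ be the event that $X_{k+1},\dots,X_n$ have counts $c-a^-$. Given $E_c$, the points $B_n(p)$ and $B_n(q)$ have laws $P_c$ and $P_{c+a}$. The term indexed by $c$ in (13) is therefore at most $\mathrm E[\Delta_n\mid E_c]$. The events $E_c$ are disjoint. By the multinomial local limit theorem, their probabilities are comparable to $1/\#Q_n(R)$, uniformly in $c\in Q_n(R)$. This proves (13).

Next, let $v\in\Lambda$ satisfy $|v|\le2R\sqrt n$. Fix $\eta\in(0,1)$, and put $T=\lceil\eta\sqrt n\rceil$. Rounding the points $tv/T$ to $\Lambda$, write $v=a_1+\dots+a_T$ with $|a_t-v/T|$ bounded by a constant. The $a_t$ belong to a finite set that does not depend on $n$ or $v$, and, for large $n$,
$$\sum_{t=1}^T\big([a_t]+C|a_t|^{1/2}\big)\le[v]+C_R\sqrt{\eta n}.$$
If $c\in Q_n(R)$, all the points $c+a_1+\dots+a_t$ belong to $Q_n(4R)$, whose cardinality is comparable to that of $Q_n(R)$. The triangle inequality and (13) give
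$$\operatorname*{Av}_{c\in Q_n(R)}\big(w_n(c,c+v)-[v]\big)_+\le C_R\sqrt{\eta n}+T\,o(1),$$
uniformly in $v$. As $\eta$ is arbitrary, the left-hand side is $o(\sqrt n)$, uniformly in $v$. There are $O(\#Q_n(R))$ admissible vectors $v$, and $\mathrm P(K_n=c)=O(1/\#Q_n(R))$. Summing over $c$ and $v$, and then letting $R\to\infty$, we obtain

$$n^{-1/2}\big(w_n(K_n,K_n')-[K_n-K_n']\big)_+\xrightarrow{P}0. \tag{14}$$

It remains to remove the partition. We have
$$d(Y_n,Y_n')\le\int d(Y_n,y)\,P_{K_n}(\mathrm dy)+W_1(P_{K_n},P_{K_n'})+\int d(y,Y_n')\,P_{K_n'}(\mathrm dy).$$
Each integral has mean at most $\varepsilon/\sqrt n$, by (8) applied to the pairs $(X_i,\tilde X_i)$. Also,
$$\mathrm E\Big\|G_n-n^{-1/2}\sum_jK_{n,j}\varphi_j\Big\|^2\le\varepsilon^2.$$
The variable in the lemma is thus bounded by the one in (14) plus a nonnegative variable of mean at most $4\varepsilon$. ∎

**Theorem 2.** *Let $\mu$ be a distribution of finite variance on a separable Hadamard space. Then*

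$$\sqrt n\,d(Y_n,\beta)-\|G_n\|\to0\quad\text{in }L^2. \tag{15}$$

*If, for each $n$, $(Y_n',G_n')$ is computed from a second i.i.d. sample of size $n$ from $\mu$, coupled with the first in any way, then*

$$\sqrt n\,d(Y_n,Y_n')-\|G_n-G_n'\|\to0\quad\text{in }L^2. \tag{16}$$

*In particular, the canonical mean is asymptotically Gaussian at $\beta$ with limit $G$.*

*Proof.* Suppose first that the samples are independent. Put $A_n=n\,d^2(Y_n,Y_n')$ and $A_n^*=\|G_n-G_n'\|^2$. Lemma 7 and uniform integrability give $\mathrm E(A_n-A_n^*)_+\to0$. Two applications of (12) give $\liminf \mathrm EA_n\ge2s^2=\mathrm EA_n^*$. Hence $\mathrm E|A_n-A_n^*|\to0$, which implies (16).

Apply (12) to the second sample, with $z=Y_n$. This gives
$$n\,d^2(Y_n,\beta)\le \mathrm E[A_n\mid X_1,\dots,X_n]-s^2+\varepsilon_n.$$
The right-hand side differs from $\|G_n\|^2$ by a term tending to $0$ in $L^1$. By (12) again, the mean of the left-hand side is at least $\mathrm E\|G_n\|^2-\varepsilon_n$. Thus $n\,d^2(Y_n,\beta)-\|G_n\|^2\to0$ in $L^1$, and (15) follows. Together these two statements give (4).

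For an arbitrary coupling, introduce $q$ further independent samples, with statistics $(Y_n^i,G_n^i)$. Given $\varepsilon>0$, choose $q$ so large that, for all large $n$, $\min_i\|G_n-G_n^i\|<\varepsilon$ with probability at least $1-\varepsilon$. The independent case applies to each pair $(Y_n,Y_n^i)$ and each pair $(Y_n',Y_n^i)$. By the triangle inequality, the expression in (16) is at most $3\varepsilon$ in absolute value with probability at least $1-\varepsilon-o(1)$. Uniform integrability upgrades this to convergence in $L^2$. ∎

The map $\varphi$ is a metric derivative of the canonical barycenter, which tells us when the limit degenerates.

**Corollary 1.** *Let $h$ be bounded and measurable with $\mathrm E\,h(X_1)=0$, and put $\mu_t=(1+th)\mu$. Then*
$$\lim_{t\to0}\frac{d(\beta(\mu_t),\beta(\mu))}{|t|}=\|\mathrm E\,h(X_1)\varphi(X_1)\|.$$
*Thus $G=0$ if and only if this limit vanishes for every such $h$.*

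*Proof.* Put $w=\mathrm E\,h(X_1)\varphi(X_1)$. Fix $K>0$, and let $n=\lfloor K^2/t^2\rfloor$. The density of $\mu_t^{\otimes n}$ with respect to $\mu^{\otimes n}$ has second moment $(1+t^2\mathrm Eh^2(X_1))^n$, which stays bounded as $t\to0$. So (15), with $\beta=\beta(\mu)$, also holds in probability under $\mu_t$.

Under $\mu_t$, the means of $n\,d^2(Y_n,\beta(\mu_t))$ and $\|G_n-\sqrt n\,tw\|^2$ are bounded independently of $K$ and of small $t$; for the former, use Lemma 3. Hence, for small $t$,
$$\big|\sqrt n\,d(\beta(\mu_t),\beta(\mu))-\sqrt n\,|t|\,\|w\|\big|\le C,$$
with $C$ independent of $K$. Divide by $\sqrt n\,|t|$, let $t\to0$, and then let $K\to\infty$. ∎

In a locally finite Euclidean polyhedral complex, such as a locally finite metric tree or the tree space of [5], a small ball about $\beta$ is isometric to a ball about the apex of the tangent cone $T$. Put $W_n=\sqrt n\,Y_n\in T$ when $Y_n$ lies in this ball, and let $W_n$ be the apex otherwise. On a finite-dimensional Riemannian manifold, put $T=T_\beta N$ and $W_n=\sqrt n\log_\beta Y_n$.

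**Corollary 2.** *Suppose that the Hadamard space $N$ is of one of these two types.*

(i) *The sequence $(W_n,G_n)$ is tight. Each subsequential limit has the form $(\iota G,G)$, where $\iota:H\to T$ is an isometric embedding sending $0$ to the apex.*

(ii) *On a tree, $W_n$ converges in distribution. The limit is the apex if $s=0$, and is otherwise the centered normal law with variance $s^2$ on a line formed by two rays of $T$.*

(iii) *On a manifold, $W_n$ converges in distribution to a centered, possibly degenerate, normal vector.*

*Proof.* (i) Closed bounded subsets of $T$ are compact, so tightness follows from (15). In both cases $d_T(W_n,W_n')-\sqrt n\,d(Y_n,Y_n')\xrightarrow{P}0$. By Theorem 2, any two points $(w,g)$ and $(w',g')$ in the support of a limit law satisfy $d_T(w,w')=\|g-g'\|$ and $|w|=\|g\|$. This support is therefore the graph of an isometry. Its domain is closed and dense in the support of $G$, and so equals $H$.

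(ii) Here $T$ is a spider, so $\dim H\le1$ and there are only finitely many embeddings $\iota$. By (2) and (3), $\mathrm E\,d(Y_{n+1},Y_n)\le\sigma/n$. Hence the Prokhorov distance between consecutive laws of $(W_n,G_n)$ tends to $0$. A tight sequence with this property and finitely many limit points converges.

(iii) Each $\iota$ is now linear, and we show that it is unique. For a unit vector $v\in T$, the functions $f_\pm(y)=d(y,\exp_\beta(\pm v))-1$ are convex, are $1$-Lipschitz, and vanish at $\beta$. They are smooth near $\beta$ with opposite gradients, so $f_++f_-\le C\,d^2(\cdot,\beta)$ on $N$. Lemma 2 gives $\mathrm E f_\pm(Y_n)\ge f_\pm(\beta)=0$. With $f=f_-$, we thus have $0\le \mathrm Ef(Y_n)\le C/n$.

For $n\le l\le2n$, put
$$R=\operatorname*{Av}_{A\subset\{1,\dots,l\},\,|A|=n}f(b(X_A))-f(Y_l)\ge0.$$
Then $\|R\|_1\le C/n$ and $\|R\|_2\le C/\sqrt n$, whence $\|R\|_{4/3}\le Cn^{-3/4}$. Let $h$ be bounded and centered, and put $h_n=\sum_{i\le n}h(X_i)$ and $a_n=\mathrm E\,f(Y_n)h_n$. Then
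$$|a_n-a_l|=|\mathrm E\,Rh_l|\le\|R\|_{4/3}\|h_l\|_4\le Cn^{-1/4},$$
so $(a_n)$ converges.

Now $\sqrt n f(Y_n)-\langle W_n,v\rangle\xrightarrow{P}0$, and $f(Y_n)h_n$ is bounded in $L^{4/3}$. Along a subsequence with embedding $\iota$, the joint central limit theorem for $(G_n,h_n/\sqrt n)$ therefore gives $a_n\to \mathrm E\,\langle\iota\varphi(X_1),v\rangle h(X_1)$. As $h$ and $v$ vary, these limits determine $\iota$. ∎

**Example 1.** (*The tripod, concluded.*) In the setting of Theorem 1, we show that $s>0$ unless $p_1=p_2=p_3$.

Suppose that $p_1>p_2$. By Lemma 1,
$$n\,\mathrm E f_1\big(B_n((j,1))\big)=\sum_{l=1}^n\mathrm P(\tau_1>n\mid X_l=(j,1)).$$
Subtract the sum for $j=2$ from that for $j=1$. Every difference is nonnegative, and the first is at least $\mathrm P(\tau_1=\infty)>0$. By (9), $\varphi$ is not constant.

Suppose next that $p_1=p_2>p_3$. We have $\tau_1>n$ if the first vote goes to candidate 1 and the later votes satisfy two conditions. First, among the first $n$ of them cast for 1 or 2, candidate 1 never trails. Second, the number cast for 3 never exceeds half the number cast for 1 and 2 together. These events are independent. The first has probability of order $n^{-1/2}$, and the second has positive probability because $p_3<\frac13$. Thus $\mathrm Ef_1(Y_n)=\mathrm Ef_2(Y_n)\ge cn^{-1/2}$ for some $c>0$.

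In this second case, $\sqrt n\,Y_n$ has a nondegenerate normal limit on the line formed by rays 1 and 2. For the same distribution, the inductive mean stays within $O_P(1/n)$ of the origin [3, Theorem 1(iii)].

Theorem 2 also yields confidence regions that require no knowledge of the geometry at $\beta$. We use half-samples, in the spirit of Hartigan [13].

**Corollary 3.** *Suppose that $s>0$, and fix $q$. For even $n$, choose subsets $A_1,\dots,A_q$ of $\{1,\dots,n\}$ of size $n/2$, uniformly and independently of each other and of the data. Let $r_{(1)}\le\dots\le r_{(q)}$ be the ordered values of $r_i=\frac12d(b(X_{A_i}),b(X_{A_i^c}))$. Then*
$$\mathrm P\big(d(Y_n,\beta)\le r_{(j)}\big)\to\frac j{q+1},\qquad j=1,\dots,q.$$

*Proof.* By (16), $\sqrt n\,r_i=\|n^{-1/2}\sum_l\epsilon_{il}\varphi(X_l)\|+o_P(1)$, where $\epsilon_{il}=1$ for $l\in A_i$ and $\epsilon_{il}=-1$ otherwise. The sets $A_i$ divide the sample into $2^q$ classes of asymptotically equal size. The central limit theorem within the classes shows that these $q$ signed sums and $G_n$ converge jointly to independent copies of $G$. Since $s>0$, the law of $\|G\|$ is continuous, and the claim follows from (15) and exchangeability. ∎

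## 5. The pairwise mean

Pair the observations, replace each pair by its midpoint, and repeat. After $j$ rounds, the first $2^j$ observations give the *pairwise mean* $M_j$. Thus $M_0=X_1$ and $M_{j+1}=M_j\#M_j'$, where $M_j'$ is computed from the next $2^j$ observations. On a tripod, $2^jM_j$ is the nonassociative sum of [3], with the brackets balanced instead of nested to the left.

We call $N$ *locally doubling* if every point has a neighbourhood in which each ball is covered by a bounded number of balls of half its radius. Both classes in Corollary 2 have this property.

**Theorem 3.** *Let $\mu$ be a distribution of finite variance on a locally doubling Hadamard space. Then $M_j$ converges in $L^2$ to a constant $\gamma$. Along $n=2^j$, it is asymptotically Gaussian at $\gamma$, with a finite-dimensional and possibly degenerate limit.*

*Proof.* Put $d_j=2^{j/2}d$ and $D_j=\mathrm E\,d_j^2(M_j,M_j')$. By (1),

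$$\mathrm E\,d^2(M_{j+1},z)\le \mathrm E\,d^2(M_j,z)-2^{-j}D_j/4. \tag{17}$$

Two applications of (17) show that $D_{j+1}\le D_j$. In this proof we write $2s^2$ for the limit of $D_j$. The pairwise mean satisfies (3), so Lemma 3 gives the point $\gamma$ and the uniform integrability of $d_j^2(M_j,\gamma)$. Summing (17), we get

$$\mathrm E\,d_j^2(M_j,z)\ge d_j^2(\gamma,z)+s^2,\qquad z\in N. \tag{18}$$

*Step 1: subsequential limits are Gaussian.* By Gromov's compactness theorem, every subsequence has a further subsequence along which $(N,d_j,\gamma)$ converges in the pointed Gromov–Hausdorff sense to a doubling Hadamard space $(T,d,o)$. Realize this convergence in a common metric space. By tightness and a diagonal argument, we may assume that, for each $i\in\mathbb Z$, the law of $M_{j+i}$ in $(N,d_j)$ converges to a law $\nu_i$ on $T$.

Midpoints and second moments pass to the limit. Thus $\nu_{i+1}$ is the law of the midpoint of two independent points with law $\nu_i$, and
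$$\iint d^2\,\mathrm d\nu_i\,\mathrm d\nu_i=2^{1-i}s^2.$$
The two applications of (1) that compare consecutive values of this integral must therefore be equalities. By continuity, equality holds in (1) for all $x,y,z\in\operatorname{supp}\nu_i$. Now $\operatorname{supp}\nu_{i+1}$ contains all midpoints of points of $\operatorname{supp}\nu_i$, including those points themselves. So the closure $C$ of the union of the supports is convex, and equality holds in (1) throughout $C$.

It follows that $C$ is a flat. Indeed, for fixed $p\in C$, the kernel $k(x,y)=\frac12(d^2(x,p)+d^2(y,p)-d^2(x,y))$ respects midpoints in each variable. The squared distance between two iterated midpoints of points $x_i$, with weights $\alpha_i$ and $\alpha_i'$, is then
$$\sum_{i,l}(\alpha_i-\alpha_i')(\alpha_l-\alpha_l')k(x_i,x_l).$$
Including $p$ among the $x_i$ shows that $k$ is positive semidefinite. Hence $C$ embeds isometrically in a Hilbert space, with convex image. It is finite-dimensional because it is doubling.

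In $C$, all the $\nu_i$ have the same mean $c$, and $\nu_0$ is the law of an average of $2^i$ independent points with law $\nu_{-i}$. After centering and multiplication by $2^{-i/2}$, these points have the covariance of $\nu_0$. Their squared norms are uniformly integrable in $i$, because the variables $d_j^2(M_j,\gamma)$ are. Letting $i\to\infty$, Lindeberg's theorem shows that $\nu_0$ is Gaussian. Its total variance is $s^2$, and the limit of (18), with $z=c$, gives $c=o$.

*Step 2: all limits are isometric.* Let $G$ and $\tilde G$ be Gaussian limits along two subsequences, and let $E$ be the Euclidean space supporting $\tilde G$. We may assume that $s>0$. Take $j<l$ from the first and second subsequence respectively, with $j\to\infty$. Put $q=2^{l-j}$, and write $M_l=F(\xi_1,\dots,\xi_q)$, where the $\xi_a$ are independent copies of $M_j$.

For a unit vector $v\in E$, extend $\langle\cdot,v\rangle$ to a $1$-Lipschitz function $f_v$ on the common space of the second subsequence. Define
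$$U_v(\xi)=f_v(F(\xi)),\qquad \psi_v(x)=\sqrt q\,\big(\mathrm E[U_v\mid\xi_a=x]-\mathrm EU_v\big).$$
The function $\psi_v$ does not depend on $a$, because $F$ is invariant under a transitive group of permutations. It is centered, and by (3) it is $1$-Lipschitz for $d_j$. We claim that

$$U_v-\mathrm EU_v-q^{-1/2}\sum_{a=1}^q\psi_v(\xi_a)\to0\quad\text{in }L^2. \tag{19}$$

Let $\xi'$ be an independent copy of $\xi$. For $A\subset\{1,\dots,q\}$, let $\xi^A$ agree with $\xi'$ on $A$ and with $\xi$ elsewhere. Consider, in the metric $d_l$, the quadrilateral with vertices
$$F(\xi),\quad F(\xi^A),\quad F(\xi'),\quad F(\xi^{A^c}).$$
By (8), the sum of its squared sides has mean at most $2D_j$. Opposite vertices are independent, so the sum of its squared diagonals has mean $2D_l$. The difference $D_j-D_l$ tends to $0$.

Each vertex is distributed as $M_l$. For any choice of the sets $A$, every joint limit $(P_0,P_1,P_2,P_3)$ of the vertices therefore lies in $E^4$. In $E$, the squared sides exceed the squared diagonals by $\|P_0-P_1+P_2-P_3\|^2$, so this quantity vanishes almost surely. By uniform integrability,
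$$\sup_A \mathrm E\big(U_v(\xi)-U_v(\xi^A)+U_v(\xi')-U_v(\xi^{A^c})\big)^2\to0.$$
In terms of the Hoeffding decomposition $U_v=\sum_IU_{v,I}$, this expectation equals $4\sum_I \mathrm EU_{v,I}^2$, the sum being over the sets $I$ that meet both $A$ and $A^c$. A uniformly chosen $A$ splits each $I$ with $|I|\ge2$ with probability at least $\frac12$. This proves (19).

Take a countable dense set of unit vectors $v$ containing an orthonormal basis of $E$. By the Arzelà–Ascoli theorem, we may pass to a subsequence along which each $\psi_v$ converges to a $1$-Lipschitz function on the support of $G$, which we again denote by $\psi_v$. By (19) and uniform integrability, these limits are centered and satisfy
$$\mathrm E\,\psi_v(G)\psi_w(G)=\mathrm E\,\langle\tilde G,v\rangle\langle\tilde G,w\rangle.$$
Let $\psi:\operatorname{supp}G\to E$ be the map whose coordinates are the functions belonging to the basis. The last identity shows that $\psi_v=\langle\psi,v\rangle$ almost surely, and hence everywhere by continuity. So $\psi$ is $1$-Lipschitz, and $\psi(G)$ has the covariance of $\tilde G$. For an independent copy $G'$,
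$$\mathrm E\|\psi(G)-\psi(G')\|^2=2s^2=\mathrm E\|G-G'\|^2.$$
Thus $\psi$ is an isometry, and it is linear because it is centered. Hence $\tilde G$ has the law of $\psi(G)$, and the limit in (4) does not depend on the subsequence. ∎

Three questions remain open. We do not know whether the embedding in Corollary 2(i) is unique in the space of phylogenetic trees; the confidence regions of Corollary 3 do not depend on the answer. We do not know whether Theorem 3 holds without the doubling assumption. Finally, Theorem 1 excludes stickiness of the canonical barycenter only for the three-point model, and it would be interesting to decide whether stickiness can occur for other distributions.
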